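\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\la}{\lambda}
\newcommand{\bd}{\beta^{\dag}}
\newcommand{\Ad}{A^{\dag}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normi}[1]{\Vert #1\Vert_{\infty}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A short proof of finite-step sign consistency for the
pathwise semismooth Newton algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the oracle theorem of Huang, Jiao, Lu, Shi and Yang
for SNAP, a semismooth Newton algorithm with continuation for the LASSO.
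The theorem states that, under a mutual coherence condition, SNAP finds the
signs of the regression coefficients in finitely many steps, with
$\ell_\infty$ error below $\frac{23}{6}\sigma\sqrt{2\log(p)/n}$.
Our proof follows a single number, the $\ell_\infty$ distance from the sum of
the primal and dual iterates to the true coefficient vector. If this distance
is at most the current threshold, one update brings it below the next threshold.
All constants of the theorem are retained, and the number of iterations required
at each knot no longer depends on the sparsity level. We also repair a factor
of two in the original probability estimate, and show that the stopping rule
must be read as requiring an update at each knot.
\end{abstract}

\noindent\textbf{MR Subject Classification} 62F12, 62J05, 62J07

\section{Introduction}

This paper gives a simple proof of the main global result of \citet{snap},
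their Theorem 4.1, on the semismooth Newton algorithm for pathwise
optimization (SNAP). The data follow the linear model
\begin{equation}\label{model}
y=X\bd+\eta,
\end{equation}
where $X\in\R^{n\times p}$ is a fixed matrix with $p\ge2$ columns of Euclidean
length $\sqrt n$, the vector $\bd\neq0$ is sparse, and $\eta$ is noise.
SNAP is built from the KKT conditions of the LASSO \citep{lasso},
\begin{equation}\label{lasso}
\min_{\beta\in\R^p}\ \frac1{2n}\|X\beta-y\|_2^2+\la\|\beta\|_1 .
\end{equation}
It lowers $\la$ geometrically and takes a few Newton steps at each value,
or knot. The theorem asserts that the vector computed at a specified knot
has the signs of $\bd$ and is close to $\bd$ in every coordinate.

\subsection{Contributions}

SNAP selects variables by thresholding the vector
$u=\beta+X'(y-X\beta)/n$ at level $\la$. Our proof rests on one implication
for consecutive iterates:
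\begin{equation}\label{idea}
\normi{u^k-\bd}\le\la
\quad\Longrightarrow\quad
\normi{u^{k+1}-\bd}<\tfrac35\la .
\end{equation}
The next threshold is $\frac8{13}\la>\frac35\la$, so the hypothesis persists
along the whole path. At the last knot the conclusion identifies the support.
The implication takes a few lines to prove, and the proof neither solves the
Newton system nor estimates an inverse matrix.

This yields the theorem with its original constants and probability
(Theorem~\ref{main}). It also weakens the requirement on the iteration limit $K$
from $K\ge T$, where $T$ is the sparsity level, to $K\ge\min\{T,2\}$.
A short supplement shows that even $K=1$ is enough (Proposition~\ref{one}).
Two points in the original need correction. They concern the stopping test
and the Gaussian tail bound, and are explained in Remarks~\ref{stop}
and~\ref{factor}.

\subsection{Related work}

\citet{fjl} studied the same iteration without the shift parameter.
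They proved local one-step convergence, and global convergence for noiseless
data under a restricted isometry condition with $K\ge T$.
\citet{jjl15} treated the $\ell_0$ analogue under mutual coherence. They
compared the active sets with level sets of $|\bd|$, and their analysis
allows one update per knot. \citet{snap} also argue through level sets.
Their local convergence theorems are independent of the global theorem and
are not considered here. Global results of the same kind are announced in the
journal version \citep{psna} and in \citet{ns}. We have not seen the proofs in
those two papers, and our comments refer to the 2018 preprint.

The closest argument to ours is that of \citet[Theorem 2]{jjl17} for iterative
soft and hard thresholding with continuation; see also \citet{maleki} for an
earlier coherence analysis of such methods. Jiao et al.\ show that the support
stays inside the true support and that $\normi{\beta^k-\bd}$ stays below a fixed
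multiple of the threshold. We take from them the idea of carrying an
$\ell_\infty$ bound down the path. Section~\ref{sec:conn} explains what has to
change for a Newton step. Our last estimate is the usual coherence argument
for $\ell_\infty$ error bounds, as in \citet{lounici}.
No result from these papers is used in the proofs.

\subsection{Notation}

We write $X'$ for the transpose of $X$ and $X_j$ for its $j$th column.
For an index set $A$, the symbols $X_A$ and $\beta_A$ denote the corresponding
columns and entries. Signs are taken entrywise, with $\sgn(0)=0$. Put
\[
\Ad=\supp(\bd),\qquad T=|\Ad|,\qquad
|\bd|_{\min}=\min_{j\in\Ad}|\bd_j| .
\]

\subsection{Organization}

Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:main} states the
results. Section~\ref{sec:conn} compares the proof with earlier ones, and
Section~\ref{sec:end} concludes. Appendix~\ref{app:proofs} contains the whole
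proof of the theorem. Appendix~\ref{app:stop} treats other stopping rules.

\section{A description of SNAP}\label{sec:alg}

\subsection{The Newton update}

Each iterate $\beta^k$ determines the vectors
\[
d^k=X'(y-X\beta^k)/n,\qquad u^k=\beta^k+d^k .
\]
Fix a threshold $\la$ and a shift $\bar\la\in[0,\la)$, and put
$\mu=\la-\bar\la$. The active set is $A_k=\{j:|u^k_j|>\la\}$, and the next
iterate is defined by
\begin{equation}\label{update}
\beta^{k+1}_j=0\quad(j\notin A_k),\qquad
d^{k+1}_j=\mu\sgn(u^k_j)\quad(j\in A_k).
\end{equation}
Its active entries therefore solve
\[
X_{A_k}'X_{A_k}\beta^{k+1}_{A_k}=X_{A_k}'y-n\mu\sgn(u^k_{A_k}).
\]
This is the update of \citet[Section 2.1]{snap} for the LASSO. It is well defined
when $X_{A_k}'X_{A_k}$ is invertible, and it gives $\beta^{k+1}=0$ when $A_k$
is empty.

\subsection{The path}

Let $\la_0=\normi{X'y/n}$ and $\la_t=\la_0\gamma^t$, where $0<\gamma<1$.
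The algorithm $\mathrm{SNAP}(\la_0,\gamma,N,K)$ visits the knots $t=0,\dots,N$
in order. At knot $t$ it takes as $\beta^0$ the output of the preceding knot,
or the zero vector if $t=0$. It iterates \eqref{update} with threshold $\la_t$
and shift $\bar\la_t$. It stops at the first $k\ge1$ for which $A_k=A_{k-1}$
or $k=K$, and outputs $\hb(\la_t)=\beta^k$.

\begin{remark}\label{stop}
Thus each knot performs at least one update, as in Algorithm 1 of \citet{fjl}.
The pseudocode of \citet{snap} also applies the stopping test at $k=0$,
with $A_{-1}=\supp(\beta^0)$, which would let a knot be skipped.
Their proof, however, treats the output of each knot as the result of an update
at that knot. This reading is necessary: if knots can be skipped, the
error bound is false even for orthogonal designs (Appendix~\ref{app:stop}).
\end{remark}

\section{Error bound and sign consistency}\label{sec:main}

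Let $\nu=\max_{i\ne j}|X_i'X_j|/n$ be the mutual coherence of $X$, and let
$\la_u=\sigma\sqrt{2\log(p)/n}$ with $\sigma>0$. The assumptions are those of
\citet{snap}.
\begin{itemize}
\item[(A1)] $T\nu\le\frac14$.
\item[(A2)] $|\bd|_{\min}\ge78\la_u$.
\item[(A3)] $\eta\sim N(0,\sigma^2I_n)$.
\end{itemize}

The first lemma controls the noise. Put $z=X'\eta/n$, and let
$s_j=\sgn(\bd_j)$ for $j\in\Ad$ and $s_j=1$ otherwise.

\begin{lemma}\label{noise}
Under (A3), the event
\[
E=\{-\la_u<s_jz_j<2\la_u\ \text{ for all } j\}
\]
has probability at least $1-1/(2\sqrt{\pi\log p})$.
\end{lemma}

The second lemma is the implication \eqref{idea}. Write
$r_k=\normi{u^k-\bd}$.

\begin{lemma}\label{step}
Assume (A1) and $\normi z\le2\la_u$, and let $\la>30\la_u$ and
$0\le\mu\le\la$. If $r_k\le\la$, then $A_k\subseteq\Ad$ and
$\sgn(u^k_j)=s_j$ for $j\in A_k$. Moreover, the update \eqref{update} is well
defined and $r_{k+1}<\frac35\la$.
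\end{lemma}

\begin{theorem}\label{main}
Assume (A1)--(A3). Let $\gamma=8/13$, $\bar\la_t=\frac9{10}\la_t+3\la_u$ and
$K\ge\min\{T,2\}$. With probability at least $1-1/(2\sqrt{\pi\log p})$,
there is a unique integer $N\ge1$ such that
\begin{equation}\label{N}
\la_N>30\la_u\ge\la_{N+1},
\end{equation}
every update of $\mathrm{SNAP}(\la_0,\gamma,N,K)$ is well defined, and
\begin{equation}\label{concl}
\sgn(\hb(\la_N))=\sgn(\bd),\qquad
\normi{\hb(\la_N)-\bd}<\frac{23}{6}\la_u .
\end{equation}
\end{theorem}

The integer in \eqref{N} is the one chosen in Lemma 4.1 of \citet{snap},
so their Theorem 4.1 is the case $K\ge T$.

\begin{remark}\label{factor}
The original proof works on the event $\{\normi z\le\la_u\}$ and bounds its
failure probability by $1/(2\sqrt{\pi\log p})$. That bound counts only one
Gaussian tail. When $X'X=nI$ the $z_j$ are independent, and the failure
probability is asymptotic to $1/\sqrt{\pi\log p}$ as $p\to\infty$.
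The asymmetric event $E$ recovers the stated probability. It suffices because
the tight bound on $z_j$ is needed only in the direction in which noise and
shrinkage add up.
\end{remark}

The following supplement is not needed for Theorem~\ref{main}. It shows that
the precise form of the stopping rule is immaterial.

\begin{proposition}\label{one}
The conclusions of Theorem~\ref{main} hold for any rule that performs a positive
finite number of updates at each knot. In particular, they hold for $K=1$.
\end{proposition}

\section{Connections with earlier proofs}\label{sec:conn}

The proof in \citet{snap} uses five lemmas. It bounds the inverse Gram matrix,
substitutes the solution of the Newton system, and derives four estimates for
active and inactive coordinates. It then traps the active sets between $\Ad$
and two families of level sets of $|\bd|$. Progress within a knot is measured
by the largest undetected coefficient, which is shown to decrease strictly.
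This counting argument is the source of the condition $K\ge T$.
A further induction links the knots.

Lemma~\ref{step} replaces the matrix bounds, the coordinate estimates, the level
sets and the counting. A bound on $r_k$ controls false selections and missed
variables together, and $r_k$ does not change when the threshold is lowered.

For iterative thresholding, as in \citet{jjl17}, each entry of $\beta^{k+1}$ is
within the threshold of the same entry of $u^k$. This gives an explicit
recursion for the error. The Newton update couples the active coordinates, so
that property is not built into it. However, by \eqref{update}, each entry of
$\beta^{k+1}$ is within $\la$ of the same entry of \emph{either $u^k$ or
$u^{k+1}$}. Hence $r_{k+1}$ appears on both sides of the estimate, and (A1)
lets us absorb it on the left.

\section{Concluding remarks}\label{sec:end}

In the proof of Theorem~\ref{main}, the value of the shift matters only in the
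last estimate. With zero shift and $K\ge\min\{T,2\}$, the same proof gives an
error below $\frac43(\la_N+\la_u)\le\frac{199}{3}\la_u<|\bd|_{\min}$, so the
signs are still correct. The final dual vector then equals $\la_Ns_j$ on $\Ad$,
and by Lemma~\ref{step} its other entries are smaller than $\la_N$ in absolute
value. These are the KKT conditions of \eqref{lasso}. Thus, on $E$, the unshifted
algorithm returns an exact and sign consistent LASSO solution at $\la_N$,
and two updates per knot suffice.

\appendix
\section*{Appendices}

\section{Proofs}\label{app:proofs}

By \eqref{model}, any $\beta$ and its vector $u=\beta+X'(y-X\beta)/n$ satisfy
\begin{equation}\label{identity}
u-\bd-z=(I-X'X/n)(\beta-\bd).
\end{equation}
The matrix $I-X'X/n$ has zero diagonal, and its entries are at most $\nu$ in
absolute value. If $\supp(\beta)\subseteq\Ad$, then (A1) gives
\begin{equation}\label{basic}
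\normi{u-\bd-z}\le\nu\|\beta-\bd\|_1\le\tfrac14\normi{\beta-\bd}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{noise}}]
Let $a=\sqrt{2\log p}$. For each $j$, the variable $g=\sqrt n\,s_jz_j/\sigma$
is standard normal. By symmetry, the $j$th condition in $E$ fails with
probability
\[
\mathbf P(g\ge a)+\mathbf P(g\ge2a)
\le\mathbf E\Big[\frac ga\,\mathbf 1_{\{g\ge a\}}\Big]
=\frac{e^{-a^2/2}}{a\sqrt{2\pi}}
=\frac1{2p\sqrt{\pi\log p}} .
\]
Now sum over $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{step}}]
For $j\in A_k$ we have $|u^k_j-\bd_j|\le\la<|u^k_j|$, so $\bd_j$ is nonzero and
has the sign of $u^k_j$. Hence $A_k\subseteq\Ad$. By (A1), $X_{A_k}'X_{A_k}$ is
strictly diagonally dominant, so the update is well defined.

Put $m=\max\{\la,r_{k+1}\}$ and write
\begin{equation}\label{split}
\beta^{k+1}_j-\bd_j=
\begin{cases}
(u^k_j-\bd_j)-u^k_j, & j\notin A_k,\\[2pt]
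(u^{k+1}_j-\bd_j)-d^{k+1}_j, & j\in A_k .
\end{cases}
\end{equation}
In each line both terms are at most $m$ in absolute value, so
$\normi{\beta^{k+1}-\bd}\le2m$. By \eqref{basic},
\[
r_{k+1}\le\frac m2+2\la_u<\frac m2+\frac m{15}<\frac35m .
\]
In particular $r_{k+1}<m$, so $m=\la$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
We work on the event $E$ of Lemma~\ref{noise}, where $\normi z\le2\la_u$.

\emph{The path.} Let $b=\normi{\bd}\ge78\la_u$. At the starting point $\beta=0$
we have $\normi u=\la_0$, and \eqref{basic} gives
$\normi{u-\bd}\le b/4+2\la_u<b/3$. Therefore $\la_0>2b/3$. It follows that
$r_0\le\la_0$ at the first knot. It also follows that $\la_1>32\la_u$,
so \eqref{N} defines a unique $N\ge1$.
For $t\le N$ we have $\la_t>30\la_u$ and
\[
\mu_t:=\la_t-\bar\la_t=\la_t/10-3\la_u\in(0,\la_t).
\]
Since $\frac35\la_t<\la_{t+1}<\la_t$, induction shows that Lemma~\ref{step}
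applies to every update on the path.

\emph{The support.} Consider the iterates at knot $N$. By \eqref{N},
$\la_N\le\frac{195}{4}\la_u$, so
\[
|\bd|_{\min}\ge\tfrac85\la_N,\qquad 0<\mu_N\le\tfrac{15}{8}\la_u .
\]
For $k\ge1$ we have $r_k<\frac35\la_N$. Hence $|u^k_j|>\la_N$ for all
$j\in\Ad$, and $A_k=\Ad$.

Let $\hb=\beta^k$ be the output. We claim that $A_{k-1}=\Ad$. This is now clear
if $k\ge2$ or $A_k=A_{k-1}$. Otherwise $k=K=1$, so $\Ad$ consists of one
index $j$. The zero diagonal in \eqref{identity} then gives
$|u^0_j|=|\bd_j+z_j|\ge76\la_u>\la_N$, which proves the claim.

\emph{The error.} By the claim and Lemma~\ref{step}, $\hb$ vanishes outside $\Ad$
and $u^k_j=\hb_j+\mu_Ns_j$ on $\Ad$. On $E$ we have
$-\frac{23}{8}\la_u<s_jz_j-\mu_N<2\la_u$. For $j\in\Ad$, \eqref{basic}
therefore gives
\[
|\hb_j-\bd_j|\le|z_j-\mu_Ns_j|+\tfrac14\normi{\hb-\bd}
<\tfrac{23}{8}\la_u+\tfrac14\normi{\hb-\bd}.
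\]
Taking the maximum over $j\in\Ad$ yields $\normi{\hb-\bd}<\frac{23}{6}\la_u$.
This is less than $|\bd|_{\min}$, so the signs agree.
\end{proof}

\section{Details on the stopping rule}\label{app:stop}

We first justify Remark~\ref{stop}. Take $X'X=nI$ and $\bd=(b,0,\dots,0)'$ with
$b\ge78\la_u$. By \eqref{identity}, $u=\bd+z$ for every iterate. On $E$ we thus
have $\la_0=b+z_1$, and the active set is $\{1\}$ at all knots $1,\dots,N$.
If a knot is skipped whenever $A_0=\supp(\beta^0)$, no update takes place after
knot $1$. The final error is then
\[
|\mu_1-z_1|=\Big|\frac4{65}(b+z_1)-3\la_u-z_1\Big| ,
\]
which violates \eqref{concl} throughout $E$ once $b$ is large.

\begin{proof}[\textbf{Proof of Proposition~\ref{one}}]
The proof of Theorem~\ref{main} uses the stopping rule only in the claim
$A_{k-1}=\Ad$. It therefore suffices to show that $A_0=\Ad$ at knot $N$,
on the event $E$.

Let $\la=\la_{N-1}$, and let $\beta\mapsto\beta^+$ be the last update at knot
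$N-1$, with active set $A$. Put $e=\beta-\bd$ and $R=\nu\|e\|_1+2\la_u$, and
define $e^+$ and $R^+$ in the same way from $\beta^+$. Both errors are supported
in $\Ad$. By \eqref{basic}, $\normi{u-\bd}\le R$ and $\normi{u^+-\bd}\le R^+$.
So \eqref{split} gives
\begin{equation}\label{two}
|e^+_j|\le\la+R\quad(j\notin A),\qquad
|e^+_j|\le\la/10+R^+\quad(j\in A).
\end{equation}
We show that
\begin{equation}\label{third}
3R^+\le\la+8\la_u .
\end{equation}
If $R\le R^+$, summing \eqref{two} over $\Ad$ gives
$R^+\le(\la+R^+)/4+2\la_u$, which is \eqref{third}.

Suppose that $R>R^+$. All iterates at knot $0$ are zero, so $N\ge2$, and
$\beta$ was produced by an update with threshold at most $13\la/8$ and with
$\mu\le\la$. The proof of Lemma~\ref{step} gives $\normi e\le13\la/4$.
For $j\notin A$ we also have $|e_j|\le\la+R$. Indeed, either $\beta_j=0$ and
$e_j=e^+_j$, or $j$ was active in that earlier update and \eqref{split} applies.
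Combining these bounds with \eqref{two}, we obtain
\[
3|e^+_j|+|e_j|\le4(\la+R)\qquad\text{for all } j .
\]
Summing over $\Ad$ and using (A1) gives $3R^++R\le\la+R+8\la_u$, which is again
\eqref{third}.

Finally, $\la=\frac{13}{8}\la_N$ and $\la_N\le\frac{195}{4}\la_u$, so
\[
\la_N+R^+\le\frac{37}{24}\la_N+\frac83\la_u
\le\frac{7471}{96}\la_u<78\la_u .
\]
By (A2), $|u^+_j|>\la_N$ for every $j\in\Ad$. Together with Lemma~\ref{step},
this gives $A_0=\Ad$ at knot $N$.
\end{proof}

\end{document}
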